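# QUADRATIC FISHER–RAO REWEIGHTING WITH A WEIGHT FLOOR CAN LOSE THE CLEAN LAW: A SHARP TWO-THIRDS RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fisher–Rao Residual Flow Matching (FRRF) learns a clean law from corrupted data by repeatedly reweighting its own samples. It uses an MMD criterion, a quadratic movement cost with step size $\eta$, and a positive floor on the weights. Its $O(1/\eta)$ guarantee for squared observation error assumes that every iterate covers the clean law. We determine what remains when only the initial law does.

For a fixed floor, an initial density ratio at most 2, and large $\eta$, the worst-case error of the exact population iteration is $\Theta(\eta^{-2/3})$ at every horizon from order $\log\eta$ to $\exp(\eta^{1/33})$. The hard instance is Gaussian deconvolution with a Gaussian kernel, in dimension growing with $\eta$. With $n$ observations, $\eta\asymp n$, polynomial sampling budgets of at least $n$, and exact realization of the weighted bank, the error stays above order $n^{-2/3}$ forever with probability at least $4/5$. Among power-divergence costs of order $p$, the population rate is $\eta^{-2/(p+1)}$ for $p>1$, again over superpolynomial horizons. For $0\le p\le1$, logarithmically many rounds give $O(1/\eta)$.

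## 1 INTRODUCTION

A simulator of a measuring device lets us learn about a population that is never seen directly. Let $X\sim\mu^\star$ be a clean signal and $Y\sim K(\cdot\mid X)$ its measurement. For a positive-definite kernel with $\mathsf k(y,y)\le1$, a proposed clean law $\nu$ has observation error

$$F(\nu)=\tfrac12\|\mathbb E_{\mu^\star}\psi-\mathbb E_\nu\psi\|^2\le2,\qquad \psi(x)=\mathbb E_{Y\sim K(\cdot\mid x)}\mathsf k(Y,\cdot),$$

where the norm is that of the kernel's Hilbert space.

FRRF (Anonymous, 2026) reduces $F$ by selecting weights $\omega$ on its current law and training the next generator toward the weighted law. Selection charges $(2\eta)^{-1}\mathbb E(\omega-1)^2$ for movement. It also imposes a floor $\omega\ge\ell>0$, which keeps the residual training loss bounded below. With $n$ observations, $N$ candidates, $m\ge\max\{1,\eta\}$ simulations per candidate, and $\ell\le1/2$, Corollary 1 of that paper gives

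$$\mathbb EF(\mu_T)\lesssim2^{-T}F(\mu_0)+\frac1n+\frac\varsigma N+\frac{\varsigma-1}\eta+\varepsilon_{\rm fit}^2,\tag{1}$$

where $\varepsilon_{\rm fit}$ is the solver and fitting error. Thus $N,\eta\asymp\varsigma n$ and $T\asymp\log n$ give error $1/n$ when fitting is accurate.

The bound requires $\mathbb E_{\mu_k}(d\mu^\star/d\mu_k)^2\le\varsigma$ **in every round**. The paper's $O(1/T)$ bound and its clean-KL contraction also assume coverage along the trajectory, and its authors note that they do not derive (1) from initialization alone. A user can choose a broad $\mu_0$, but the algorithm chooses the later laws. Does good coverage at the start suffice? It does not, for two reasons.

**Removing a wrong component can remove the truth with it.** Under the floor, reducing a spurious atom to mass $\varepsilon$ takes about $\log(1/\varepsilon)$ rounds. Parts of the clean law can sit at the floor throughout, and so shrink by the same factor. Restoring them then costs $1/(\eta\varepsilon)$ and gains $\varepsilon^2$. These quantities balance at $\varepsilon^2=\eta^{-2/3}$.

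**Lost components can be forced to return one at a time.** While one atom regrows, the others keep shrinking. Each wait is then proportional to the time already spent, and the total grows geometrically with the number of atoms.

We realize both effects in one Gaussian deconvolution problem and prove a matching upper bound. We also locate the cause. FRRF derives its update from a reverse-KL movement cost and replaces that cost by its quadratic approximation. With reverse KL, the population iteration needs coverage only at initialization. Among power divergences of order $p\ge0$, the two behaviors separate exactly at $p=1$.

### 1.1 Related Work

**Proximal methods with divergence costs.** The ideal FRRF update is a $\varphi$-divergence proximal method (Eggermont, 1990; Iusem et al., 1994; Iusem & Teboulle, 1995). Convergence proofs in that literature use KL as a potential, under conditions such as $1-1/\omega\le\varphi'(\omega)\le\log\omega$ (Teboulle, 1997). Our Theorem 4 adapts this argument to a floor that moves with the iterate. The quadratic cost violates the condition, and our lower bounds quantify the consequence. Arbel et al. (2019) discuss $\chi^2$ as a local approximation to KL and Fisher–Rao costs for MMD descent. Yao et al. (2023) analyze implicit KL descent and note that $\chi^2$ is not a Bregman divergence. Chizat (2021) proves tight polynomial rates for Bregman gradient methods when the solution is infinitely far from the initialization. In our basic instance the initial KL divergence is $\log2$.

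**Slow trajectories.** The construction borrows nearest-neighbor coupling from Nesterov's (2004) worst-case quadratic. Delays that compound from stage to stage appear in the nonconvex examples of Du et al. (2017) and Li et al. (2021). Affine scaling, which also freezes a local metric for a finite step, can behave badly near the boundary (Megiddo & Shub, 1989; Mascarenhas, 1997). Here the objective is a convex quadratic and every proximal step is exact. We know of no earlier superpolynomial lower bound or sharp worst-case rate for this iteration.

## 2 PRELIMINARIES

**Movement costs.** For $p\ge0$, define $f=f_p$ by $f(1)=f'(1)=0$ and $f''(\omega)=\omega^{p-2}$. These functions generate the power divergences of Cressie & Read (1984), which all induce the Fisher–Rao metric at $\omega=1$. The orders $0,\frac12,1,2$ give reverse KL, Hellinger, forward KL, and the cost used by FRRF.

**The decision.** Given an incoming law $\lambda$, features $z$, and a target $\hat t$, one round solves

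$$\min_{\omega\ge\ell,\ \mathbb E_\lambda\omega=1}\ \tfrac12\|\hat t-\mathbb E_\lambda[\omega z]\|^2+\eta^{-1}\mathbb E_\lambda f(\omega).\tag{2}$$

The floor $\ell\in(0,1)$ is fixed, and there are no other constraints. For finitely supported $\lambda$ the minimizer exists and is unique. A feasible $\omega$ is that minimizer exactly when, for some $\xi\in\mathbb R$,

$$f'(\omega)=\max\{f'(\ell),\ \eta(s-\xi)\},\qquad s=\langle\hat t-\mathbb E_\lambda[\omega z],\,z\rangle.\tag{3}$$

Our upper bounds apply to general laws whenever the minimizers exist.

**Two iterations.** The *population iteration* solves (2) with $\lambda=\mu_k$, $z=\psi$, and $\hat t=\mathbb E_{\mu^\star}\psi$. It then sets $\mu_{k+1}=\omega_k\mu_k$. Since $\omega=1$ is feasible, $F(\mu_k)$ is nonincreasing.

The *sampled iteration* takes $\lambda_k$ uniform on $N$ labeled independent draws from $\mu_k$. Each candidate's feature averages $m$ fresh simulations. The target is the mean feature of one fixed dataset of $n$ observations, and $\mu_{k+1}=\omega_k\lambda_k$. For $p=2$ this is FRRF with an exact solver and a generator that reproduces the selected law, so $\varepsilon_{\rm fit}=0$.

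## 3 A GAUSSIAN DECONVOLUTION PROBLEM THAT LOSES COVERAGE

### 3.1 Channel and features

Let $Y\sim\mathcal N(X,\sigma^2I_d)$ and $\mathsf k(y,y')=\exp(-|y-y'|^2/2h^2)$, with $d\sigma^2\le h^2$. We call this the *Gaussian model*. Its channel is injective and its kernel is characteristic, so $F$ vanishes only at $\mu^\star$.

Choose units with $h^2+2\sigma^2=1$. Gaussian integration gives

$$\langle\psi(x),\psi(x')\rangle=\gamma^2e^{-|x-x'|^2/2},\qquad\gamma^2=(1+2\sigma^2/h^2)^{-d/2}\in[e^{-1},1].$$

We may therefore identify $\psi(x)$ isometrically with $\gamma\Phi(x)$, where $\Phi(x)=e^{-|x|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. The degree-one block is spanned by the derivatives of $\Phi$ at $0$, and we use it to regard $\mathbb R^d$ as a subspace of feature space.

### 3.2 A chain of atoms

Let $d=M+1$, with orthonormal basis $e_0,\dots,e_M$. Define a probability vector and its tails by

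$$\tau_i=\frac1{(i+1)(i+2)}\ \ (1\le i<M),\qquad\tau_M=\frac12+\frac1{M+1},\qquad Q_i=\sum_{j\ge i}\tau_j.$$

Put $g_0=0$, $g_i=e_i/\sqrt{\tau_i}$ for $i\ge1$, and

$$u=\sum_{i=1}^M\tau_ig_i,\qquad b_i=g_i+\frac4{\tau_i}\big(Q_{i+1}g_i-Q_ig_{i-1}\big).$$

Then $\|u\|=1$ and $\langle u,g_i\rangle=1$ for $i\ge1$. Telescoping and direct substitution give

$$\sum_i\tau_ib_i=u,\qquad\langle u,b_1\rangle=21,\qquad\langle u,b_i\rangle=-3\quad(i\ge2),\tag{4}$$

$$\langle b_i,b_j\rangle=0\quad(|i-j|\ge2),\qquad\|b_i\|\le243\,i^3.\tag{5}$$

The target $u$ is thus an average of all the $b_i$, yet it has negative inner product with every one except the first. Only adding a neighbor can make a later vector attractive.

### 3.3 The clean law and the initialization

Fix the constants

$$A=\frac3{1-\ell},\qquad A'=A+\frac{600}\ell,\qquad\kappa=\frac1{8(1+A')}.$$

For a scale $\varepsilon>0$, put $a_i=(\varepsilon/\kappa)(e_0+b_i)$. The instance has $M+2$ points: the *base* $0$, the *outlier* $x_{\rm out}=e_0$, and the *chain* $x_i=a_i/\gamma$. For $\varsigma\ge2$, set

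$$\mu^\star=(1-\kappa)\delta_0+\kappa\sum_{i=1}^M\tau_i\delta_{x_i},\qquad\mu_0=\tfrac12\delta_{x_{\rm out}}+\tfrac1\varsigma\mu^\star+\big(\tfrac12-\tfrac1\varsigma\big)\delta_0.\tag{6}$$

Then $d\mu^\star/d\mu_0\le\varsigma$. For $\varsigma=2$, the initialization is an equal mixture of the truth and one extra atom, and every initial mass is at least of order $M^{-2}$. The last atom $x_M$ carries clean mass at least $\kappa/2$, whatever the length of the chain.

## 4 FROM INITIAL COVERAGE TO SHARP RATES

The floor limits how quickly coverage can disappear, which gives a guarantee from initialization alone.

**Theorem 1** (Upper bound). *Let $p>1$, $\mu^\star\ll\mu_0$, and $\mathbb E_{\mu_0}(d\mu^\star/d\mu_0)^p\le\varsigma^{p-1}<\eta$. Put $\varepsilon_\star=(\varsigma^{p-1}/\eta)^{1/(p+1)}$. For any channel and normalized kernel, the population iteration satisfies*

$$F(\mu_T)\le\Big(2+\frac1{p(p-1)}\Big)\varepsilon_\star^2\qquad\text{for all }T\ge\frac{\log(1/\varepsilon_\star)}{\log(1/\ell)}.$$

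Our main result shows that further rounds need not improve this order for a superpolynomially long time.

**Theorem 2** (Stalling). *Fix $\ell\in(0,1)$ and $p>1$. There are $c,C,\varepsilon_0>0$, depending only on $\ell$ and $p$, with the following property. Suppose $\varsigma\ge2$, $\varepsilon\le\varepsilon_0$, and*

$$4\le M\le\varepsilon^{-1/10},\qquad C\varepsilon^{-2}\le\eta\le c\,\varsigma^{p-1}\varepsilon^{-(p+1)}.\tag{7}$$

*Then, in the Gaussian model, the population iteration on (6) satisfies*

$$F(\mu_T)\ge\frac{\varepsilon^2}8\quad\text{and}\quad\mathrm{KL}(\mu^\star\|\mu_T)\ge cT-\log2\qquad\text{for all }T\le\exp\Big(\frac{cM}{\log\eta}\Big).$$

**Corollary 1** (Sharp worst-case rate). *Fix $\ell\in(0,1)$, $p>1$, and $\varsigma\ge2$. Let $\eta$ be sufficiently large and*

$$\frac{\log\eta}{\log(1/\ell)}\le T\le\exp\big(\eta^{1/(11(p+1))}\big).$$

*Over all channels, normalized kernels, and laws with $d\mu^\star/d\mu_0\le\varsigma$, the population iteration has*

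$$\sup F(\mu_T)\asymp\big(\varsigma^{p-1}/\eta\big)^{2/(p+1)},$$

*with constants depending only on $\ell$ and $p$. For the quadratic cost this is $(\varsigma/\eta)^{2/3}$, up to $T=\exp(\eta^{1/33})$.*

In particular, initial coverage yields no bound of the form $\mathrm{poly}(\eta)/T^a$ for any $a>0$. During the stall, clean KL grows linearly although observation error never increases.

With a finite bank, the delay becomes a permanent loss. The next theorem includes the budgets at which (1) gives error $1/n$.

**Theorem 3** (Permanent error in the sampled iteration). *Fix $\ell\in(0,1)$ and $B\ge1$, and let $p=2$. There is $c'>0$ such that, for every sufficiently large $n$, some instance (6) of the Gaussian model with $\varsigma=2$ and $d\asymp n^{1/30}$ has the following property. Whenever*

$$n\le\eta\le Bn,\qquad m\ge n,\qquad n\le N\le\exp(n^{1/40}),$$

*the sampled iteration satisfies*

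$$\Pr\big(F(\mu_T)\ge c'n^{-2/3}\text{ for all }T\ge0\big)\ge\tfrac45.$$

These results do not contradict (1). They show that its hypothesis on the trajectory cannot be replaced by the same hypothesis on $\mu_0$. For the population iteration, changing the movement cost removes the obstruction while keeping the floor.

**Theorem 4** (Orders at most one). *Let $0\le p\le1$ and $\eta\ge2$. Write $D_k=\mathrm{KL}(\mu^\star\|\mu_k)$ and assume $D_0<\infty$. For any channel and normalized kernel, the population iteration satisfies*

$$V_{k+1}+2\eta F(\mu_{k+1})\le V_k,\qquad V_k=D_k+\frac{\eta\ell}{1-\ell}F(\mu_k).\tag{8}$$

*Consequently, for a constant $C_\ell$ depending only on $\ell$,*

$$F(\mu_T)\le C_\ell\,\frac{D_0+\log\eta}{\eta T}\qquad\text{for all }T\ge C_\ell\log\eta.$$

On the hard instance with $\varsigma=2$, reverse KL therefore reaches error $O(1/\eta)$ in $O(\log\eta)$ rounds. Its quadratic approximation needs more than $\exp(\eta^{1/33})$.

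Under FRRF's inverse-stability condition $F(\mu_k)\ge\alpha_{\rm inv}D_k$, the potential $V_{k+1}$ is at most a fixed multiple of $F(\mu_{k+1})$. Inequality (8) then gives geometric convergence in clean KL with no overlap assumption along the trajectory.

## 5 CONCLUSION AND LIMITATIONS

Second-order agreement between movement costs does not control large Fisher–Rao steps. Under a weight floor, the quadratic cost can discard clean mass that the initialization covered. From initial coverage alone, its worst-case exponent is exactly $2/3$ over superpolynomial horizons.

**Limitations.** The instances depend on the target scale and have growing dimension. We have not optimized the exponent in the stalling time, and we do not claim that the population iteration stalls forever. The upper bounds concern the population iteration only. Theorem 3 uses exact realization, whereas an inexact generator might recreate a lost atom. Weight caps, observation guards, and radius-constrained decisions are not analyzed.

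## A PROOFS OF THE LOWER BOUNDS

Both lower bounds follow from one deterministic lemma that tolerates feature and sampling errors. We assume (7) throughout. Constants hidden in $\lesssim$ depend only on $\ell$ and $p$, and in Section A.4 also on $B$. We choose $C\ge1$ large, then $c$ small, then $\varepsilon_0$ small.

### A.1 Model features

Subtract $\psi(0)$ from all features and from the target. This does not change (2). Put

$$v=\psi(x_{\rm out})-\psi(0),\qquad t=\varepsilon(e_0+u)=\kappa\sum_i\tau_ia_i,\qquad\zeta=\varepsilon^{4/3}.$$

Then $\|t\|=\sqrt2\,\varepsilon$. The formula for $\Phi$ gives

$$v_0:=\langle v,e_0\rangle=\gamma e^{-1/2}\ge\tfrac13,\qquad\langle v,e_i\rangle=0\quad(i\ge1),\qquad\|v\|^2=\gamma^2(2-2e^{-1/2})\le1.$$

Define the *model feature* $z^\circ$ to be $0$ at the base, $v$ at the outlier, and $a_i$ at $x_i$. With $q=|x|^2$, the inequality $e^{-q/2}\ge1-q/2$ gives

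$$\|\Phi(x)-\Phi(0)-x\|^2=2+q-2(1+q)e^{-q/2}\le q^2.$$

Hence

$$\|\psi(x_i)-\psi(0)-a_i\|\le\|a_i\|^2/\gamma\lesssim\varepsilon^2M^6\le\varepsilon^{7/5}.$$

For small $\varepsilon_0$, every true feature is therefore within $\zeta/2$ of its model feature, and the true target is within $\zeta/2$ of $t$.

**Lemma 1** (Two certificates of error). *Let $\nu$ be a law on the $M+2$ points. If $\nu(x_{\rm out})\ge300\varepsilon$ or $\nu(x_M)\le\kappa/20$, then $F(\nu)\ge\varepsilon^2/8$.*

*Proof.* Every model feature has nonnegative $e_0$ coordinate. In the first case, therefore, $\langle\mathbb E_\nu z^\circ-t,e_0\rangle\ge99\varepsilon$.

Only $a_M$ has a nonzero $e_M$ coordinate. In the second case, since $\tau_M\ge1/2$,

$$\langle t-\mathbb E_\nu z^\circ,e_M\rangle=\varepsilon\sqrt{\tau_M}\Big(1-\frac{\nu(x_M)}{\kappa\tau_M}\Big)\ge0.6\,\varepsilon.$$

The true residual differs from the model residual by at most $\zeta\le\varepsilon/10$, so its norm is at least $\varepsilon/2$. □

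### A.2 The chain is released one atom at a time

Let $k_0$ be the largest integer with $\ell^{k_0}\ge1200\varepsilon$, so that $\ell^{k_0}<1200\varepsilon/\ell$. Define

$$\alpha=\frac1{p-1},\qquad\beta=\frac{\log(1/\ell)}{2\alpha\log\eta},\qquad L_1=0,\qquad L_{i+1}=L_i+1+\lfloor\beta L_i\rfloor.$$

For small $\varepsilon_0$ we have $\beta\le1$. Since $L_2=1$ and $M\ge4$,

$$L_i\ge i-1,\qquad L_M\ge(1+\beta)^{M-2}\ge e^{\beta M/4}.\tag{9}$$

Consider rounds $k=0,\dots,T-1$, with $\mu_0$ as in (6). Round $k$ solves (2) for a law $\lambda_k$ on finitely many candidates located at the $M+2$ points, and sets $\mu_{k+1}=\omega_k\lambda_k$.

For a point $x$, let $\bar\omega_k(x)=\mu_{k+1}(x)/\lambda_k(x)$ be its average weight, with $\bar\omega_k(x)=\ell$ if $\lambda_k(x)=0$. Put

$$W_k(x)=\prod_{j<k}\bar\omega_j(x)\ge\ell^k,\qquad Z_k(x)=\frac{\lambda_k(x)}{W_k(x)}.$$

Call the run *regular* if the following hold for every $k<T$:

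- **(R1)** Each candidate's feature is within $\zeta$ of its model feature, and $\|\hat t-t\|\le\zeta$.
- **(R2)** $\|\mathbb E_{\lambda_k}z^\circ-\mathbb E_{\mu_k}z^\circ\|\le\varepsilon$.
- **(R3)** $\sum_{i=1}^MZ_k(x_i)\le10\kappa/\varsigma$. Moreover, $Z_k(x_{\rm out})\ge1/4$ if $k<k_0$.

**Lemma 2** (Release times). *In a regular run, every candidate at $x_i$ receives weight exactly $\ell$ in all rounds $k<\min\{T,k_0+L_i\}$.*

*Proof.* We induct on $k<\min\{T,k_0+L_M\}$. Along with the floor statement, we prove

$$\rho_k:=\|t-\mathbb E_{\lambda_k}z^\circ\|\le\tfrac12\ell^k\|v\|+A\varepsilon\tag{10}$$

and, for $k\ge k_0$, the growth bound (13) below. Since $\mathbb E_{\mu_0}z^\circ=v/2+t/\varsigma$ and $A\ge3$, (R2) gives (10) at $k=0$. Now assume (10) at round $k$, and the other two statements for all earlier rounds.

*Step 1: the base has mass at least $1/4$.* All model features have nonnegative inner product with $v$. Therefore $\lambda_k(x_{\rm out})\|v\|\le\rho_k+\|t\|$, and (10) gives $\lambda_k(x_{\rm out})\le5/8$ for small $\varepsilon_0$.

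If $k<k_0$, the chain has been at the floor so far, and (R3) bounds its mass by $5\kappa\le1/8$. If $k\ge k_0$, then (10) gives $\rho_k\le A'\varepsilon$, and the $e_0$ coordinate yields

$$\frac\varepsilon\kappa\sum_i\lambda_k(x_i)\le\varepsilon+\rho_k\le(1+A')\varepsilon.$$

The chain mass is again at most $1/8$, so $\lambda_k(0)\ge1/4$.

*Step 2: a restricted decision.* Set $J=0$ if $k<k_0$. Otherwise define $J\in\{1,\dots,M-1\}$ by $k_0+L_J\le k<k_0+L_{J+1}$. Let $\omega$ solve (2) with the extra constraint $\omega=\ell$ at every $x_i$ with $i>J$. Call these candidates *forced* and the others *free*. We will show that $\omega$ also solves the unrestricted problem.

Write $r=\hat t-\mathbb E_{\lambda_k}[\omega z]$ and $r^\circ=t-\mathbb E_{\lambda_k}[\omega z^\circ]$. By (R1), $\|r-r^\circ\|\le2\zeta$.

The weight $\ell+(1-\ell)\mathbf 1_{\rm base}/\lambda_k(0)$ is feasible for the restricted problem and takes values in $[\ell,4]$. Its model residual is $\ell(t-\mathbb E_{\lambda_k}z^\circ)+(1-\ell)t$. Comparing objective values gives

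$$\|r\|\le\ell\rho_k+\sqrt2\,\varepsilon+2\zeta+\Big(\frac2\eta\max_{[\ell,4]}f\Big)^{1/2}.$$

For large $C$ and small $\varepsilon_0$, using $\ell A+3=A$, we obtain

$$\max\{\|r\|,\|r^\circ\|\}\le\ell\rho_k+2\varepsilon\le\tfrac12\ell^{k+1}\|v\|+(A-1)\varepsilon.\tag{11}$$

*Step 3: the last free atom is still small.* The restricted solution satisfies (3) at the free candidates, for some $\xi$. Since $\mathbb E_{\lambda_k}\omega=1$ and $\lambda_k(0)\ge1/4$, some base candidate has $\omega\le4$. Its score $s_\circ$ satisfies $\eta(s_\circ-\xi)\le f'(4)$. By (R1), every candidate at $x_i$, free or forced, then has

$$\eta(s-\xi)\le f'(4)+\eta S_i,\qquad S_i:=\langle r,a_i\rangle+2\zeta\|r\|.\tag{12}$$

Let $y_i=(\omega\lambda_k)(x_i)$ and $y_{\rm out}=(\omega\lambda_k)(x_{\rm out})$.

For the rest of this step suppose $k\ge k_0$. Then $\|r\|\lesssim\varepsilon$ and $\|a_i\|\lesssim\varepsilon i^3$, so $S_i\lesssim\varepsilon^2i^3$. We have $\omega^{p-1}=1+(p-1)f'(\omega)$ and $\eta\varepsilon^2\ge1$. Thus (3) and (12) give, at every candidate at $x_i$,

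$$\omega\le G_i:=(C_1\eta\varepsilon^2i^3)^\alpha,\tag{13}$$

where $C_1\ge1$ depends only on $\ell$ and $p$. For forced candidates this bound is trivial. For small $\varepsilon_0$ we also have $1\le G_i\le\eta^\alpha$.

The atom $x_J$ was at the floor for its first $k_0+L_J$ rounds. It has since had at most $L_{J+1}-L_J\le1+\beta L_J$ rounds, counting the present one. Since $\eta^{\alpha\beta}=\ell^{-1/2}$, (R3) and (13) yield

$$y_J\le\frac{10\kappa}\varsigma\,\ell^{k_0+L_J}\,G_J\,\eta^{\alpha\beta L_J}\lesssim\Big(\frac{\eta\varepsilon^{p+1}}{\varsigma^{p-1}}\Big)^{\alpha}J^{3\alpha}\ell^{L_J/2}.$$

By (5), (7), and (9),

$$y_J\|b_J\|\|b_{J+1}\|\lesssim c^\alpha J^{6+3\alpha}\ell^{(J-1)/2}\lesssim c^\alpha$$

uniformly in $J$. We choose $c$ so small that

$$y_J\|b_J\|\|b_{J+1}\|\le\kappa/2.\tag{14}$$

*Step 4: the forced atoms prefer the floor.* We return to general $k$ and fix $i>J$. Expanding $r^\circ=t-y_{\rm out}v-\sum_jy_ja_j$ gives

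$$\frac\kappa\varepsilon\langle r^\circ,a_i\rangle=\varepsilon(1+\langle u,b_i\rangle)-v_0y_{\rm out}-\frac\varepsilon\kappa\sum_jy_j\big(1+\langle b_j,b_i\rangle\big).$$

By (5), only $j=i\pm1$ can make a positive contribution through the last term. Hence

$$\frac\kappa\varepsilon\langle r^\circ,a_i\rangle\le\varepsilon(1+\langle u,b_i\rangle)-\frac{y_{\rm out}}3+\frac\varepsilon\kappa\sum_{\substack{j=i\pm1\\1\le j\le M}}y_j\|b_j\|\|b_i\|.\tag{15}$$

If $k<k_0$, (R3) gives $y_{\rm out}\ge\ell^{k+1}/4$. If $k\ge k_0$, then $\ell^{k+1}\lesssim\varepsilon$. In both cases $\ell^{k+1}\lesssim y_{\rm out}+\varepsilon$, and (11) gives $\|r\|\lesssim y_{\rm out}+\varepsilon$. Three estimates follow.

- A forced neighbor $j>J$ has always been at the floor, so $y_j\le5\kappa\ell^{k+1}$. It contributes $\lesssim\varepsilon M^6(y_{\rm out}+\varepsilon)\le\varepsilon^{2/5}(y_{\rm out}+\varepsilon)$ to (15).
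- Replacing $\langle r^\circ,a_i\rangle$ by $S_i$ adds at most $2\zeta(\|a_i\|+\|r\|)$. After multiplication by $\kappa/\varepsilon$, this is $\lesssim(\zeta M^3/\varepsilon)(y_{\rm out}+\varepsilon)\le\varepsilon^{1/30}(y_{\rm out}+\varepsilon)$.
- A free neighbor exists only when $J\ge1$ and $i=J+1$. By (14), it contributes at most $\varepsilon/2$.

For small $\varepsilon_0$, the first two items total at most $(y_{\rm out}+\varepsilon)/4$. Therefore

$$\frac\kappa\varepsilon S_i\le\varepsilon(1+\langle u,b_i\rangle)+\frac{3\varepsilon}4-\frac{y_{\rm out}}{12}.$$

If $J=0$, then $y_{\rm out}\ge\ell^{k_0}/4\ge300\varepsilon$, and (4) bounds the right side by $(22+\frac34-25)\varepsilon$. If $J\ge1$, then $i\ge2$, and (4) bounds it by $(-2+\frac34)\varepsilon$. Either way $S_i\le-\varepsilon^2$. For large $C$, (12) gives

$$\eta(s-\xi)\le f'(4)-C\le f'(\ell)$$

at every forced candidate.

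Thus (3) holds at all candidates, and $\omega=\omega_k$. This proves the floor statement and (13) for round $k$. If $k+1<T$, then (11) and (R2) give (10) for round $k+1$. □

For a regular run and $0\le k\le\min\{T,k_0+L_M\}$, Lemma 2 and (R3) imply

$$\mu_k(x_M)\le5\kappa\ell^k,\qquad\mu_k(x_{\rm out})\ge\ell^k/4\ge300\varepsilon\ \text{ if }k\le k_0.\tag{16}$$

At $k=0$ these follow directly from (6). For $k\ge k_0$ and small $\varepsilon_0$, the first bound is at most $\kappa/20$. Lemma 1 now gives

$$F(\mu_k)\ge\varepsilon^2/8\qquad\text{for }0\le k\le\min\{T,k_0+L_M\}.\tag{17}$$

### A.3 Proofs of Theorem 2 and Corollary 1

The population iteration has $\lambda_k=\mu_k$ and $Z_k=\mu_0$. Section A.1 supplies (R1), so the run is regular for every $T$. Equations (9) and (17) give the stated error and horizon, after decreasing $c$ if necessary.

Over the same horizon, (16) gives $\mu_T(x_M)\le\ell^T$. Data processing for the event $\{x_M\}$ yields

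$$\mathrm{KL}(\mu^\star\|\mu_T)\ge\mu^\star(x_M)\log\frac1{\mu_T(x_M)}-\log2\ge\frac\kappa2\,T\log\frac1\ell-\log2.$$

This proves Theorem 2.

For the corollary, take $\varepsilon=(c\varsigma^{p-1}/\eta)^{1/(p+1)}$ and $M=\lfloor\varepsilon^{-1/10}\rfloor$. Since $p>1$, we have $\eta\varepsilon^2\to\infty$, so (7) holds for large $\eta$. Also $cM/\log\eta\ge\eta^{1/(11(p+1))}$ for large $\eta$. Theorem 2 gives the lower bound. The upper bound is Theorem 1, because $d\mu^\star/d\mu_0\le\varsigma$ implies its moment condition. □

### A.4 Proof of Theorem 3

Take $\varepsilon=(c/(Bn))^{1/3}$ and $M=\lfloor\varepsilon^{-1/10}\rfloor\asymp n^{1/30}$. For large $n$, (7) holds with $\varsigma=2$ for every $\eta\in[n,Bn]$. Put $T_0=k_0+M-1$, so that $T_0\le k_0+L_M$ and $T_0\lesssim n^{1/30}$. We show that the first $T_0$ rounds are regular with probability at least $9/10-o(1)$.

*Features.* Consider an average of $j\ge n$ independent features of norm at most one. Its expected distance from its mean is at most $j^{-1/2}\le\zeta/4$. By McDiarmid's inequality, the distance exceeds $\zeta/2$ with probability at most $\exp(-n\zeta^2/32)$.

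Apply this to the dataset and, conditionally on each bank, to each candidate. There are $1+NT_0$ averages. Since $n\zeta^2\asymp n^{1/9}$ and $\log N\le n^{1/40}$, a union bound and Section A.1 show that (R1) fails with probability $o(1)$.

*Bank means.* Model features have norm at most one for large $n$. By Chebyshev's inequality, (R2) fails with probability at most $T_0/(N\varepsilon^2)=o(1)$.

*Masses.* Let $\mathcal F_k$ contain the dataset and all randomness before bank $k$ is drawn. Then $W_k(x)$ is $\mathcal F_k$-measurable, and

$$\mathbb E[Z_k(x)\mid\mathcal F_k]=\frac{\mu_k(x)}{W_k(x)}=Z_{k-1}(x),\qquad Z_{-1}:=\mu_0.$$

Thus $\sum_iZ_k(x_i)$ is a nonnegative martingale with mean $\kappa/\varsigma$. By the maximal inequality, it ever exceeds $10\kappa/\varsigma$ with probability at most $1/10$.

The martingale $Z_k(x_{\rm out})$ has mean $1/2$, and

$$\operatorname{Var}\big(Z_k(x_{\rm out})\mid\mathcal F_k\big)\le\frac{\mu_k(x_{\rm out})}{NW_k(x_{\rm out})^2}\le\frac{Z_{k-1}(x_{\rm out})}{N\ell^k}.$$

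Its total variance over $k<k_0$ is therefore $\lesssim1/(N\varepsilon)=o(1)$. By Kolmogorov's inequality, it falls below $1/4$ in these rounds with probability $o(1)$. This establishes (R3).

*Extinction.* On the regular event, (17) gives $F(\mu_k)\ge\varepsilon^2/8$ for all $k\le T_0$, and (16) gives $\mu_{T_0}(x_M)\le\ell^{M-1}$. This event is $\mathcal F_{T_0}$-measurable. Conditionally on it, the next bank contains $x_M$ with probability at most $N\ell^{M-1}=o(1)$.

If that bank omits $x_M$, then $\mu_k(x_M)=0$ for every $k>T_0$, and Lemma 1 applies in all later rounds. Hence, with probability at least $9/10-o(1)$, every iterate has error at least $\varepsilon^2/8\asymp n^{-2/3}$. □

## B PROOFS OF THE UPPER BOUNDS

Write $F_k=F(\mu_k)$ and $w_k=d\mu^\star/d\mu_k$. The floor gives $w_k\le\ell^{-k}w_0$. Both proofs use the feasible weight

$$\tilde\omega=\ell+(1-\ell)w_k,$$

a version of the halfway comparator of Anonymous (2026). It satisfies $F(\tilde\omega\mu_k)=\ell^2F_k$.

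### B.1 Proof of Theorem 1

For a weight of mean one, $\mathbb Ef(\omega)=(\mathbb E\omega^p-1)/(p(p-1))$. Moreover,

$$\mathbb E_{\mu_k}w_k^p=\mathbb E_{\mu^\star}w_k^{p-1}\le\varsigma^{p-1}\ell^{-k(p-1)}.$$

Convexity gives $\mathbb Ef(\tilde\omega)\le(1-\ell)\mathbb Ef(w_k)$. Comparing $\omega_k$ with $\tilde\omega$ in (2) therefore yields

$$F_{k+1}\le\ell^2F_k+\frac{1-\ell}{p(p-1)}\,\varepsilon_\star^{p+1}\ell^{-k(p-1)}.$$

Let $k_1\ge1$ be the first integer with $\ell^{k_1}\le\varepsilon_\star$. Unrolling the recursion gives

$$F_{k_1}\le2\ell^{2k_1}+\frac{1-\ell}{p(p-1)}\,\varepsilon_\star^{p+1}\ell^{-(k_1-1)(p-1)}\sum_{j\ge0}\ell^{(p+1)j}.$$

The series is at most $1/(1-\ell)$, and $\ell^{k_1-1}>\varepsilon_\star$. This proves the bound at $k_1$. Monotonicity extends it to later rounds. □

### B.2 Proof of Theorem 4

*One round.* Write $\omega=\omega_k$ and $r_k=\mathbb E_{\mu^\star}\psi-\mathbb E_{\mu_k}\psi$. The floor gives $D_k\le D_0+k\log(1/\ell)<\infty$. Since $f_p'(\omega)=\int_1^\omega x^{p-2}dx$ is nondecreasing in $p$,

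$$1-1/\omega\le f'(\omega)\le\log\omega.\tag{18}$$

In particular, $f$ is at most a constant plus $f_1$ on $[\ell,\infty)$, so $\tilde\omega$ has finite cost.

Take the one-sided derivative of (2) at $\omega$ toward $\tilde\omega$. Monotone convergence of the convex difference quotients justifies differentiation under the expectation. Optimality gives

$$\eta\langle r_{k+1},r_{k+1}-\ell r_k\rangle\le\mathbb E_{\mu_k}[f'(\omega)(\tilde\omega-\omega)].$$

Now $\tilde\omega-\omega=(1-\ell)w_k-(\omega-\ell)$, with $w_k\ge0$ and $\omega-\ell\ge0$. By (18), the right side is at most

$$(1-\ell)\,\mathbb E_{\mu^\star}\log\omega-\mathbb E_{\mu_k}[(\omega-\ell)(1-1/\omega)].$$

The first term equals $(1-\ell)(D_k-D_{k+1})$. The last expectation equals $\ell(\mathbb E_{\mu_k}\omega^{-1}-1)$, which is nonnegative by Jensen's inequality. Finally, $\langle r_{k+1},r_k\rangle\le F_{k+1}+F_k$, so

$$(1-\ell)(D_k-D_{k+1})\ge\eta\big[2(1-\ell)F_{k+1}+\ell(F_{k+1}-F_k)\big].$$

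Dividing by $1-\ell$ proves (8).

*Iteration.* Put $q=\lceil1/(1-\ell)\rceil$, $k_1=q\lceil\log_2\eta\rceil$, and $\bar D=D_0+k_1\log(1/\ell)$. For $k\le k_1$, sum (8) over $q$ rounds and use monotonicity of $F_k$ to get

$$2\eta qF_{k+q}\le V_k\le\bar D+\eta qF_k.$$

Each block thus halves the error, up to an additive $\bar D/(2\eta q)$. It follows that $F_{k_1}\le2/\eta+\bar D/(\eta q)$ and $V_{k_1}\le2(\bar D+q)$.

For $T\ge2k_1$, summing (8) from $k_1$ to $T-1$ gives

$$F_T\le\frac{V_{k_1}}{2\eta(T-k_1)}\le\frac{2(\bar D+q)}{\eta T}.$$

Since $k_1\lesssim\log\eta$ with a constant depending only on $\ell$, this is the claimed bound. □
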